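# Exact Recovery with the Straight-Through Estimator: A Sharp Learning-Rate Threshold and Its Critical Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training with the straight-through estimator (STE) stops once the quantized model is exactly right. We ask at which learning rates this happens in the $d$-dimensional linear model of Ichikawa, Kashiwamura and Sakata, with noiseless labels and a teacher on the quantization grid. We prove a sharp threshold at $\eta=1/\alpha$, where $\alpha$ is the fraction of teacher weights not at an end of the quantization range. Below it, recovery takes polynomially many samples. Above it, the error stays bounded away from zero for exponentially long. For $\alpha=1$, the threshold is half the stability limit of unquantized SGD, however fine the grid. In this case recovery takes $d^{1+o(1)}$ samples below the threshold and $d^{3/2+o(1)}$ samples at it. The proofs concern the discrete algorithm itself and need no isotropy assumption.

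## I. INTRODUCTION

Quantization-aware training stores real latent weights and evaluates gradients at their rounded values. This rule, the STE [2], makes latent weights oscillate around a threshold when their target lies between two levels [3].

Ichikawa, Kashiwamura and Sakata [1] analyze the STE for high-dimensional linear regression. In their limiting diffusion, the noise on every weight has variance proportional to the current generalization error. Under an isotropy assumption, they also find that the cost of weight quantization vanishes as $\eta\to0$ when the target is a quantization level.

These findings suggest a question. *If the teacher is exactly representable, at which fixed learning rates does the STE find it, and after how many samples?* Wrong weights are pushed toward their correct cells, but they generate noise that expels other weights from theirs. A correctly rounded weight feels no restoring force. Training ends only if all $d$ weights are correct at once, an event that a finite-time mean-field limit cannot resolve.

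### A. Contribution

- We locate the threshold between polynomial and exponential recovery time, for every finite uniform quantizer and every representable teacher (Theorem VI.1).
- When no teacher weight is at an end of the range, we determine the sample-complexity exponent below and at the threshold (Theorem VI.2).
- We give an exact continuous-time representation of the algorithm, in which the wrong weights share a fixed total drift. It remains usable down to the last wrong weight.

For the teachers of Theorem VI.2, exact recovery takes the following numbers of samples.

| Method | $\eta<1$ | $\eta=1$ | $1<\eta<2$ |
|---|---|---|---|
| Unquantized SGD, then rounding | $O(d\log d)$ | $O(d\log d)$ | $O(d\log d)$ |
| STE | $d^{1+o(1)}$ | $d^{3/2+o(1)}$ | at least $e^{cd}$ |

## II. RELATED WORK

### A. Recovery by the STE

The closest work is [1]. Its limit theorems cover $O(d)$ steps, and its explicit stability boundary concerns unquantized weights. For a two-layer network with binary weights and activations, Jeong, Xin and Yin [4] prove that $O(d^2)$ samples suffice for recovery from averaged iterates, and $O(d^4)$ for the iterates to visit the teacher. Eamaz [5] proves exact fitting of a fixed data set by wide networks with rounded activations. We know of no earlier sharp learning-rate threshold or critical exponent for exact recovery by the STE.

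### B. Online Learning with Discrete Weights

Rosen-Zvi and Kanter [6] learn a discrete teacher by training a continuous student and rounding it. There the rounding does not feed back into training. Our preliminary bound in Theorem VI.1(a) adapts the classical perceptron argument [7].

### C. Particle Systems with Self-Generated Noise

Noise proportional to the mass outside an interval is the mechanism of the Hébraud–Lequeux model of soft glasses [8], which has a mean-field transition between frozen and active states. The dichotomy between fast and exponentially slow absorption is familiar from activated random walks [9]. Brownian particles sharing a fixed drift appear in Aldous's "Up the River" problem. We borrow from its solution by Tang and Tsai [10] the use of backward heat flow to control every allocation of the drift.

## III. PROBLEM SETUP

### A. Notation

The constants $c,C>0$ may depend on all fixed parameters, but not on $d$, which is assumed large. The symbol $\ell$ denotes a deterministic factor $(\log d)^C$. All three may change between occurrences. We write $\langle N\rangle$ for the quadratic variation, or bracket, of a martingale $N$. "With high probability" (w.h.p.) means with probability tending to one.

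### B. Data Model

As in [1], $\psi$ rounds each coordinate to the nearest point of
$$\Omega=\{-\omega+k\Delta:0\le k\le L\},\qquad \Delta=2\omega/L.$$
The samples are independent, with $\boldsymbol x^t\sim\mathcal N(0,I_d)$ and $y^t=\boldsymbol w^*\cdot\boldsymbol x^t/\sqrt d$. We call coordinate $i$ *interior* if $|w_i^*|<\omega$.

**Assumption III.1.**

1. The teacher $\boldsymbol w^*\in\Omega^d$ is deterministic, and its fraction of interior coordinates tends to $\alpha\in[0,1]$.
2. The initial weights are i.i.d., independent of the data, and have a finite exponential moment $\mathbb E e^{c|w_i^0|}$. Their density satisfies $\beta:=\Delta\|p_{\rm init}\|_\infty<1$.

The standard Gaussian initialization of [1] is covered whenever $\Delta<\sqrt{2\pi}$. Some condition on the initialization is necessary, since $\boldsymbol w^0=\boldsymbol w^*$ succeeds at every learning rate.

### C. Straight-Through Estimator

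We use the one-pass update of [1] with weight-only quantization and no ridge penalty:
$$\boldsymbol w^{t+1}=\boldsymbol w^t-\frac\eta d\big[(\psi(\boldsymbol w^t)-\boldsymbol w^*)\cdot\boldsymbol x^t\big]\boldsymbol x^t.\tag{1}$$

### D. Recovery Metric

Put
$$\boldsymbol u^t=\frac{\boldsymbol w^t-\boldsymbol w^*}{\Delta},\qquad \boldsymbol e^t=\frac{\psi(\boldsymbol w^t)-\boldsymbol w^*}{\Delta}\in\mathbb Z^d,\qquad K_t=\|\boldsymbol e^t\|^2\le L^2d.$$
The generalization error is $\varepsilon_g^t=\Delta^2K_t/d$. The *recovery time* is
$$T=\inf\{t:K_t=0\}.$$
All later updates vanish. Almost surely, an interior coordinate is correct exactly when $u_i^t\in I:=[-\frac12,\frac12]$.

## IV. MICROSCOPIC DYNAMICS

We measure time by the accumulated noise variance, which we call the *clock*.

**Proposition IV.1.** Let $g_0,g_1,\ldots$ be independent standard normal variables and $\boldsymbol B$ an independent Brownian motion in $\mathbb R^d$. Set $s_0=0$ and $s_{t+1}-s_t=\eta^2K_tg_t^2/d^2$. On $[s_t,s_{t+1})$, for $t<T$, freeze $\boldsymbol e=\boldsymbol e^t$ and $K=K_t$, and solve
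$$\mathrm d\boldsymbol u=-\frac d\eta\,\frac{\boldsymbol e}{K}\,\mathrm ds+\Pi\,\mathrm d\boldsymbol B,\qquad \Pi=I_d-\frac{\boldsymbol e\boldsymbol e^\top}{K}.\tag{2}$$
Then the sequence $\boldsymbol u^t=\boldsymbol u(s_t)$ has exactly the law given by (1).

*Proof.* Write $\boldsymbol x^t=g_t\boldsymbol e/\sqrt K+\Pi\boldsymbol x^t$. The increment of $\boldsymbol u^t$ under (1) is
$$-\frac\eta d g_t^2\boldsymbol e-\frac\eta d\sqrt K\,g_t\,\Pi\boldsymbol x^t.$$
Given the past and $g_t$, it is Gaussian with the same mean and covariance as the increment of (2). ∎

For stochastic calculus, we include all the $g_t$ in the initial sigma-field. Because $\boldsymbol e$ has integer entries, $\|\boldsymbol e\|_1\le K$. Thus the total drift in (2) is at most $d/\eta$, regardless of how many weights are wrong.

## V. MACROSCOPIC DYNAMICS

Let $z(u)=(|u|-\frac12)_+$ and $W(s)=\sum_i z(u_i(s))$. Define
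$$\lambda=\frac{\pi^2}{2},\qquad m(r)=4\sum_{k\ge1\text{ odd}}e^{-k^2\lambda r},\qquad \mu(r)=\int_0^r m(v)\,\mathrm dv.$$

**Definition V.1.** For $u\in I$, let $h_r(u)$ be the probability that Brownian motion started at $u$ exits $I$ by time $r$. Outside $I$, put $h_r(u)=1+m(r)z(u)$. For $s<\theta$, set
$$S(s,\theta)=\sum_i h_{\theta-s}(u_i(s)),\qquad A(s,\theta)=S(s,\theta)-\frac d\eta\mu(\theta-s),\qquad a(\theta)=A(0,\theta).$$

Informally, $A(s,\theta)$ forecasts the number of wrong weights at clock time $\theta$.

**Proposition V.2.** Let $b=\frac d\eta(1-\|\boldsymbol e\|_1/K)\ge0$. Up to recovery,
$$A(s,\theta)=a(\theta)+D(s,\theta)+N(s,\theta)+R(s,\theta),\tag{3}$$
where, writing $r=\theta-v$,
$$D=\int_0^s\big(|m'(r)|W+m(r)b\big)\mathrm dv,\qquad N=\int_0^s h_r'(\boldsymbol u)\cdot\Pi\,\mathrm d\boldsymbol B,$$
$$R=\int_0^s\Big[\frac d{\eta K}\sum_i\big(m(r)|e_i|-e_ih_r'(u_i)\big)-\frac1{2K}\sum_i e_i^2h_r''(u_i)\Big]\mathrm dv.$$

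*Proof.* By Lemma A.1, $h_r$ is $C^2$, and $-\partial_rh_r+\frac12h_r''=|m'(r)|z$. Apply Itô's formula to (2). ∎

The nonlinear term $D$ is nonnegative, nondecreasing in $s$, and nonincreasing in $\theta$. These monotonicities take the place of a closed system of order parameters.

## VI. RESULTS

### A. The Recovery Threshold

**Theorem VI.1.** Suppose Assumption III.1 holds, and fix $\eta>0$.

(a) If $\alpha\eta<1$, then $\mathbb E\sum_{t\ge0}\varepsilon_g^t\le Cd$ and $\mathbb ET\le Cd^2$.

(b) If $\alpha\eta>1$, then
$$\mathbb P\big(\varepsilon_g^t\ge c\ \text{ for all }t\le e^{cd}\big)\ge1-e^{-cd}.$$

The proof is in Appendix B. Intuitively, confining a Brownian particle to a unit interval costs one unit of drift per unit time. A weight at an end of the range has an unbounded cell and costs nothing in the long run. The demand is therefore $\alpha d$, and the supply is $d/\eta$.

For ternary weights, the threshold is the reciprocal of the fraction of zeros in the teacher. For comparison, unquantized SGD multiplies $\mathbb E\|\boldsymbol w-\boldsymbol w^*\|^2$ by $1-2\eta/d+\eta^2(d+2)/d^2$ at each step. Rounding its iterate thus recovers the teacher from $O(d\log d)$ samples for every $\eta<2$.

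### B. Sample Complexity Below and at the Threshold

**Theorem VI.2.** Suppose Assumption III.1 holds and every coordinate is interior. For every $\epsilon>0$, w.h.p.,
$$\frac d{(\log d)^C}\le T\le d^{1+\epsilon}\quad\text{if }0<\eta<1,$$
$$\frac{d^{3/2}}{(\log d)^C}\le T\le d^{3/2+\epsilon}\quad\text{if }\eta=1.$$

The proof occupies Appendices C–E. One unit of clock time costs about $d^2/K$ samples. At $\eta=1$, the final unit is spent with $K$ at most about $\sqrt d$, which gives the lower bound.

For the upper bounds, we must exclude long periods with very few wrong weights. We show that a nearly correct state has a nearby scale at which a single Gaussian fluctuation forces recovery. Nearly correct states can therefore occupy only a few short clock intervals.

## VII. CONCLUSION

The STE can fail for exponentially long on a noiseless, representable problem at learning rates where unquantized SGD converges. Refining the grid does not remove this obstruction to exact recovery.

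We determined the threshold for all representable teachers, but the exponents only for teachers whose coordinates are all interior. The exponents for $\alpha<1$, the subpolynomial factors, and the extension to correlated inputs remain open.

## APPENDIX A. USEFUL LEMMAS

Put $\chi(r)=(1+r^{-1/2})e^{-\lambda r}$.

**Lemma A.1.**

1. The function $h_r$ is even, convex and $C^2$, with $|h_r'|\le m(r)$ and $h_r''(\pm\frac12)=0$. Also $\int_Ih_r=\mu(r)\le C\sqrt r$ and $\mu(\infty)=1$.
2. Both $m$ and $|m'|$ decrease, $|m'|\ge m\ge4e^{-\lambda r}$, and $m\le C\chi$.
3. For $k=1,2,3$, $\|h_r^{(k)}\|_\infty\le Cr^{-k/2}e^{-r}$. Pointwise,
$$(h_r')^2+r^2(\partial_rh_r')^2\le Ch_r/r.\tag{4}$$

*Proof.* On $I$,
$$1-h_r(u)=\sum_{k\text{ odd}}\frac4{k\pi}\sin\big(k\pi(u+\tfrac12)\big)e^{-k^2\lambda r},\qquad h_r''=2\partial_rh_r\ge0.$$
This gives 1 and 2. It also gives 3 for $r\ge1$, and outside $I$.

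For $r\le1$ and $\delta=\frac12-|u|\ge0$, use the method of images. With $\bar\Phi$ the Gaussian tail,
$$h_r(u)=2\sum_{j\ge0}(-1)^j\Big[\bar\Phi\Big(\frac{j+\delta}{\sqrt r}\Big)+\bar\Phi\Big(\frac{j+1-\delta}{\sqrt r}\Big)\Big].$$
Hence $|h_r^{(k)}|\le Cr^{-k/2}e^{-\delta^2/(3r)}$. The reflection principle gives $h_r\ge2\bar\Phi(\delta/\sqrt r)\ge ce^{-2\delta^2/(3r)}$. Since $\partial_rh_r'=h_r'''/2$ on $I$, claim 3 follows. ∎

**Lemma A.2.** For $u\in I$ and $\gamma=\kappa^2/2>0$,
$$h_r(u)\le\sum_\pm e^{-(u\pm1/2)^2/(2r)},\qquad \int_0^\infty(1-h_r(u))\,\mathrm dr=\frac14-u^2,$$
$$\int_0^\infty\gamma e^{-\gamma r}h_r(u)\,\mathrm dr=\frac{\cosh\kappa u}{\cosh(\kappa/2)}.$$
Outside $I$, the last integral is $1+\kappa\tanh(\kappa/2)z(u)$.

*Proof.* These are the Gaussian maximal inequality and the standard mean and Laplace transform of the exit time. For the last claim, integrate the Laplace transform over $I$ and use $\mu'=m$. ∎

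## APPENDIX B. PROOF OF THE RECOVERY THRESHOLD

### A. Below the Threshold

Fix a large constant $\Lambda\ge L$. Put $U_i(u)=u^2$ for interior coordinates, and $U_i(u)=\frac L{2\Lambda}(\Lambda\mp u)_+^2$ if $w_i^*=\pm\omega$.

In both cases $U_i'(u_i^t)e_i^t\ge(e_i^t)^2$. For interior coordinates this follows from $|u_i^t|\ge|e_i^t|/2$. For the others, $|U_i'|\ge L$ whenever $e_i^t\ne0$.

The increment of $u_i^t$ has conditional mean $-\eta e_i/d$ and second moment $\eta^2(K_t+2e_i^2)/d^2$. Taylor's inequality gives
$$\mathbb E_t\sum_i\big[U_i(u_i^{t+1})-U_i(u_i^t)\big]\le-\frac{\eta K_t}d\Big[1-\eta\Big(\alpha+\frac L{2\Lambda}+o(1)\Big)\Big]\le-\frac{cK_t}d.$$
The potential is nonnegative and has initial mean $O(d)$. Therefore $\mathbb E\sum_tK_t\le Cd^2$. Since $K_t\ge1$ before $T$, Theorem VI.1(a) follows. We also obtain
$$\mathbb E s_T\le C.\tag{5}$$

### B. Above the Threshold

Choose $\rho>1$ and $c_0>0$ such that
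$$\min\{\alpha(1-\rho\beta),\ \alpha-\rho/\eta\}>5c_0.$$
The process $\tilde{\boldsymbol u}(s)=\boldsymbol u(\rho^2s)/\rho$ satisfies (2) with $d/\eta$ replaced by $\rho d/\eta$. Its initial coordinates have densities at most $\rho\beta$.

Let $\Lambda=1/c_0$, and obtain $\hat h_r$ from $h_r$ by replacing $z$ with $\Lambda\tanh(z/\Lambda)$. Then $\hat h_r$ is $C^2$, and
$$0\le\hat h_r\le1+\Lambda m(r),\qquad |\hat h_r'|\le m(r),\qquad -\partial_r\hat h_r+\tfrac12\hat h_r''\ge-c_0m(r).$$
Choose $r_0>0$ so that $h_r(u)\le c_0$ for $|u|\le1/(2\rho)$ and $r\le2r_0$.

Let $\hat S(s,\theta)$ be the sum of $\hat h_{\theta-s}(\tilde u_i(s))$ over interior coordinates. Up to recovery, and for $s\le\theta-r_0$, Itô's formula and $\|\boldsymbol e\|_1\le K$ give
$$\hat S(s,\theta)\ge\hat S(0,\theta)-\frac{\rho d}\eta\mu(\theta)-c_0d-C+\hat N_s.$$
Here $C$ bounds the rank-one correction $\int_{r_0}^\infty\|\hat h_r''\|_\infty\mathrm dr$, and $\langle\hat N\rangle\le d\int_{r_0}^\infty m^2\le Cd$.

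The density bound gives $\mathbb E\hat h_\theta(\tilde u_i(0))\ge1-\rho\beta(1-\mu(\theta))$. Hence, with $\mu=\mu(\theta)$,
$$\frac1d\mathbb E\hat S(0,\theta)-\frac{\rho\mu}\eta\ge(1-\mu)\alpha(1-\rho\beta)+\mu\Big(\alpha-\frac\rho\eta\Big)-o(1)\ge5c_0.$$
Apply Hoeffding's inequality to $\hat S(0,\theta)$ and the exponential martingale inequality to $\hat N$. For each $\theta\ge r_0$, outside an event of probability $e^{-c_1d}$, we have $\hat S(s,\theta)\ge2c_0d$ at all the times considered.

Take a union bound over $\theta\in r_0\mathbb N$ with $\theta\le e^{c_1d/2}$. Since $\mathbb Es_t\le Ct/d$, this range covers the first $e^{c_1d/4}$ steps, except with exponentially small probability. At any such step $t\le T$, choose $\theta$ with $\theta-s_t/\rho^2\in[r_0,2r_0]$. Correct coordinates contribute at most $c_0$ each, so
$$2c_0d\le c_0d+(1+\Lambda m(r_0))K_t.$$
Thus $K_t\ge cd$, and in particular $t\ne T$. This proves Theorem VI.1(b). ∎

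## APPENDIX C. PATHWISE ESTIMATES

From now on, every coordinate is interior and $\eta\le1$. We stop the process at step $\bar T=\min(T,d^3)$.

### A. The Good Event

Let $p_r$ be the centered Gaussian density of variance $r$. There is an event $\mathcal G$ of probability at least $1-d^{-10}$ on which the following hold.

**(G1)** All $g_t^2\le\ell$ for $t\le d^3$, and for $t_1\le t_2\le\bar T$,
$$\sum_{t_1\le t<t_2}g_t^2\ge\frac{t_2-t_1}2-\ell,\qquad \sum_{t_1\le t<t_2}K_t\le Cd^2(s_{t_2}-s_{t_1})+\ell d.$$

**(G2)** $\|\boldsymbol u^0\|_\infty\le\ell$, and $\sum_ip_\theta(u_i^0-x)\le\ell d$ for all $x$ and all $\theta\ge d^{-2}$.

**(G3)** Each martingale to which this condition is applied below satisfies, for all $s<s'$ and all values of its parameters,
$$|N_{s'}-N_s|\le C\sqrt{\log d\,\big(1+\langle N\rangle_{s'}-\langle N\rangle_s\big)}.$$

For (G1), use $\mathbb Ee^{-xg^2}\le e^{-x/2}$ for $x\in[0,1]$. In the discrete-time filtration, take $x=1$ and $x=K_t/(L^2d)$, and apply a union bound. Condition (G2) follows from Chernoff bounds on a polynomial-size net, since the summands are at most $d$ and have means at most one.

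For a single martingale with polynomially bounded bracket, (G3) follows by writing it as a time-changed Brownian motion and taking a union bound over integer times. Applying this first to $d\int(\Pi\,\mathrm d\boldsymbol B)_i$ bounds $\boldsymbol u$ polynomially. The other families have at most two real parameters, and their heat kernels have time argument at least $d^{-2}$. By Itô's formula, they and their brackets are pathwise Lipschitz in those parameters, with polynomial constants. They are negligible outside a polynomial parameter range. A net therefore gives (G3) uniformly, which allows us to choose the parameters at random later.

### B. Crowding and Overshoot

Let $n_{\rm out}(s)=\#\{i:u_i(s)\notin I\}$ and $Y_t=d\max_i z(u_i^t)$.

**Lemma C.1.** On $\mathcal G$:

1. During step $t$, $\|\boldsymbol u(s)-\boldsymbol u^t\|_\infty\le\ell\sqrt{K_t}/d$.
2. At all times, any interval of length $\rho\ge1/d$ contains at most $\ell d\rho$ coordinates. Moreover, $\sum_{u_i\in I}h_r(u_i)\le\ell d\sqrt r$ for $r\ge d^{-2}$.
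3. At most $\ell\sqrt K$ coordinates have both $e_i\ne0$ and $u_i(s)\in I$. Consequently, $K\le Cn_{\rm out}+\ell$.

*Proof.* Claim 1 follows from (2), (G1) and (G3).

For claim 2, consider $H(s)=\sum_ip_{\theta-s}(u_i(s)-x)$ with $r=\theta-s\ge d^{-2}$. Its drift is at most
$$\frac d\eta\|p_r'\|_\infty+\|p_r''\|_\infty\le\frac{Cd}r,$$
and its bracket grows at rate at most $Cr^{-3/2}H$. Thus $\sup H\le\ell d+\ell\sqrt{d\sup H}$, so $\sup H\le\ell d$. Taking $r=\rho^2$ bounds the count. Taking $x=\pm\frac12$ and using Lemma A.2 bounds the sum.

The first assertion of claim 3 follows from 1 and 2. It gives $K\le L^2(n_{\rm out}+\ell\sqrt K)$, which implies the second. ∎

**Lemma C.2.** On $\mathcal G$, $\|\boldsymbol u(s)\|_\infty\le\ell$ at all times. For $t_0\le t_2\le\bar T$ and $k>0$,
$$Y_{t_2}\le Y_{t_0}+\ell d\sqrt{s_{t_2}-s_{t_0}}+\ell\sqrt d,\tag{6}$$
$$\#\{t\in[t_0,t_2]:Y_t>k/2\}\le C(1+Y_{t_0})+\frac\ell k\big(d^2(s_{t_2}-s_{t_0})+d\big).\tag{7}$$

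*Proof.* Let $t>t_0$, and suppose by symmetry that $u_i^t>\frac12$. Let $t_1\ge t_0$ be the earliest step such that $u_i^j>\frac12$ for all $j\in[t_1,t]$. Then
$$d\,z(u_i^t)\le d\,z(u_i^{t_1})-\eta\sum_{t_1\le j<t}g_j^2+\ell\sqrt{1+d^2(s_t-s_{t_1})}.$$
The first term is at most $Y_{t_0}$ if $t_1=t_0$, and at most $\ell\sqrt{K_{t_1-1}}$ otherwise. This proves (6).

Define the maximal function
$$K_t^*=\max_{t_0\le t'<t}\frac1{t-t'}\sum_{t'\le j<t}K_j\ \ge1.$$
The square-root terms are at most $\ell\sqrt{(t-t_1+1)K_t^*}\le\eta(t-t_1)/4+\ell K_t^*$. By (G1),
$$Y_t\le\big(Y_{t_0}-\eta(t-t_0)/4\big)_++\ell K_t^*.$$
Taking $t_0=0$ bounds $\|\boldsymbol u\|_\infty$. The weak-type maximal inequality states that $\#\{t\in(t_0,t_2]:K_t^*>x\}\le Cx^{-1}\sum_{t_0\le j<t_2}K_j$. Together with (G1), it gives (7). ∎

### C. The Terms of the Forecast

By Lemma C.1, a coordinate with $e_i\ne0$ stays within $\ell\sqrt K/d$ of the exterior of $I$ on its own side. Since $h_r''$ vanishes there,
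$$0\le m(r)|e_i|-e_ih_r'(u_i)\le\ell|e_i|\,r^{-3/2}K/d^2.$$
Thus, on $\mathcal G$ and for $\theta-s\ge d^{-2}$,
$$|R(s,\theta)|\le\ell+\frac\ell d\int_0^s\frac{K(v)}{(\theta-v)^{3/2}}\,\mathrm dv.\tag{8}$$
Using $K\le L^2d$ and $\langle N\rangle\le d\int_{d^{-2}}^\infty m^2\le\ell d$, we get
$$|N(s,\theta)|+|R(s,\theta)|\le\ell\sqrt d+\ell(\theta-s)^{-1/2}.\tag{9}$$

**Lemma C.3.** There is a constant $\theta_*>0$ such that, w.h.p.,
$$a(\theta)\ge cd\quad(\theta\le\theta_*),\qquad a'(\theta)\le-cde^{-\lambda\theta}\quad(\theta\ge\theta_*).$$
If $\eta=1$, then also $a(\theta)\ge cde^{-\lambda\theta}$ for every $\theta>0$.

*Proof.* W.h.p., $n_{\rm out}(0)\ge(1-\beta)d/2$. The first bound follows from $a(\theta)\ge n_{\rm out}(0)-d\mu(\theta)/\eta$.

Next, $a'(\theta)=\sum_i\partial_\theta h_\theta(u_i^0)-d\,m(\theta)/\eta$. Coordinates outside $I$ contribute negatively. On $I$, the functions $\partial_\theta h_\theta/m(\theta)$ are nonnegative and have integral one. For $\theta\ge\theta_*$ they are uniformly bounded and equicontinuous. Hoeffding's inequality on a finite net bounds their empirical averages by $(1+\beta)/2$, uniformly in $\theta$. Hence $a'(\theta)\le-(1-\beta)d\,m(\theta)/2$.

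For $\eta=1$, integrate this inequality and use $a(\infty)=0$. ∎

**Lemma C.4.** On $\mathcal G$, suppose that $t\le\bar T$, $k\ge1$ and $Y_t\le k$. Put $\sigma=s_t$, $r_0=(k/d)^2$ and $\theta_0=\sigma+r_0$. Then $W(\sigma)\le\ell k^2/d$, $S(\sigma,\theta_0)\le\ell k$, and
$$a(\theta_0)+D(\sigma,\theta_0)\le\ell\big(k+\sqrt d+d/k\big).\tag{10}$$

*Proof.* Lemma C.1 gives $n_{\rm out}\le\ell k$ and $\sum_{u_i\in I}h_{r_0}(u_i)\le\ell k$. Also $m(r_0)\le Cd/k$. These imply the first two bounds, and (10) follows from (3) and (9). ∎

## APPENDIX D. ENERGY AT THE CRITICAL POINT

**Proposition D.1.** If $\eta=1$, then w.h.p. $s_{\bar T}\le\ell$ and $T\ge d^{3/2}/\ell$.

*Proof.* We work on $\mathcal G$ and the event of Lemma C.3. Put
$$Q(s)=\|\boldsymbol u(s)\|^2-\frac d{12},\qquad F=W+b,\qquad \nu(s)=\frac{d\,W(s_t)}{K_t}\quad(s_t\le s<s_{t+1}).$$

**Step 1: Dissipation.** At the start of a step, $z(u_i)\ge|e_i|-1$, so
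$$2u_ie_i=|e_i|(1+2z(u_i))\ge e_i^2+z(u_i).$$
Within the step, $\boldsymbol u(s)\cdot\boldsymbol e=\boldsymbol u^t\cdot\boldsymbol e-d\,(s-s_t)$, because $\Pi\boldsymbol e=0$. Itô's formula gives
$$\mathrm dQ\le(-\nu+\ell)\,\mathrm ds+\mathrm dN^Q,\qquad \mathrm d\langle N^Q\rangle=4\|\Pi\boldsymbol u\|^2\mathrm ds.\tag{11}$$

The entries of $\boldsymbol u-\Pi\boldsymbol u$ take at most $2L+1$ values. By Lemma C.1, at least half the $u_i$ are at distance at least $1/\ell$ from all these values. Thus $d/\ell\le\|\Pi\boldsymbol u\|^2\le\ell d$.

We also have
$$F\le C\nu+\ell\sqrt d,\qquad K\le\ell(1+\nu).\tag{12}$$
The first bound follows from $W(s_t)\le L^2\nu$, $b\le L\nu$ and Lemma C.1(1). For the second, at time $s_t$ we have $n_{\rm out}\le\ell d\rho+W/\rho$ for every $\rho\ge1/d$. Optimizing gives $K\le\ell(1+\sqrt{K\nu})$.

**Step 2: Two-sided bounds on $Q$.** Lemma A.2 and $\mu(\infty)=1$ give the identity
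$$Q(s)=\sum_i z(u_i(s))^2+\int_0^\infty A(s,s+r)\,\mathrm dr.$$
The first sum lies between $0$ and $\ell W$. Since $W\le\ell d$, the ranges $r<1/d$ and $r>\log d$ contribute at most $\ell\sqrt d$ in absolute value. On the remaining range use (3), (9) and $0\le a\le\ell d\chi$. This yields
$$-\ell\sqrt d\le Q(s)\le\ell\Big[de^{-\lambda s}+F(s)+\int_0^s\chi(s-v)F(v)\,\mathrm dv+\sqrt d\Big].\tag{13}$$

**Step 3: The clock is polylogarithmic.** By (12) and (13), there is a fixed polylogarithmic factor $\ell_1$ such that, for all $\zeta\in(0,1]$,
$$\int_0^se^{\zeta v}Q\,\mathrm dv\le\ell_1\Big[d+\int_0^se^{\zeta v}\nu\,\mathrm dv+\zeta^{-1}e^{\zeta s}\sqrt d\Big].$$
Choose $\zeta=1/\ell_1$ and $s^*=\ell_1\log d$, and suppose the process is still running at $s^*$. Apply (11) to $e^{\zeta s}Q(s)$. The integrals of $\nu$ cancel. Using $Q(0)\le\ell d$ and (G3) for $\int_0^{s^*}e^{\zeta v}\mathrm dN^Q$, we obtain $Q(s^*)\le\ell\sqrt d$.

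Now (11) and the lower bound in (13) imply
$$N^Q(s)-N^Q(s^*)\ge-\ell_2\sqrt d\qquad\big(s^*\le s\le\min(s_{\bar T},s^*+\sqrt d)\big)$$
for a fixed polylogarithmic factor $\ell_2$. A Brownian motion stays above this level for time $\ell_2^2d\log d$ with probability $O((\log d)^{-1/2})$. Since $\langle N^Q\rangle$ grows at rate at least $d/\ell$, we conclude that $s_{\bar T}\le\ell$ w.h.p.

**Step 4: The final unit of clock time.** We may assume $T\le d^3$. Apply (10) at $\sigma=s_T$ with $k=\sqrt d$. Lemmas A.1 and C.3 give
$$de^{-\lambda\sigma}+\int_0^\sigma e^{-\lambda(\sigma-v)}F(v)\,\mathrm dv\le\ell\sqrt d.$$
In particular $\sigma>2$. Averaging (13) over $[\sigma-2,\sigma-1]$ produces a time in that interval at which $Q\le\ell\sqrt d$. Integrate (11) from that time to $\sigma$, and use $Q(\sigma)\ge-\ell\sqrt d$. With (12), this gives
$$\int_{\sigma-1}^\sigma K\,\mathrm ds\le\ell\sqrt d.$$
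Thus $K\le\ell\sqrt d$ on at least half of this interval. Each step with such a value of $K$ has clock length at most $\ell d^{-3/2}$. Hence $T\ge d^{3/2}/\ell$. ∎

## APPENDIX E. PROOF OF THE SAMPLE COMPLEXITY

Fix $\epsilon\in(0,1/100)$. For a scale $n>0$, put $\kappa=d/n$ and $\gamma=\kappa^2/2$, and define
$$\phi_n=\int_0^\infty\gamma e^{-\gamma r}h_r\,\mathrm dr,\qquad \bar n=\frac{2n}\eta\tanh\frac\kappa2,$$
$$Z_n(s)=\sum_i\phi_n(u_i(s))-\bar n=\int_0^\infty\gamma e^{-\gamma r}A(s,s+r)\,\mathrm dr.$$
By Lemma A.2, $\phi_n$ is $C^1$, with $\phi_n''=\kappa^2\phi_n\mathbf 1_I$ almost everywhere and $(\phi_n')^2\le\kappa^2\phi_n$.

### A. A Fluctuation That Forces Recovery

**Lemma E.1.** Fix $M>0$, and let $d^\epsilon\le n\le d^{1-\epsilon}$. Let $\tau<\bar T$ be a stopping step with $Y_\tau\le d^{1-\epsilon}$ and $Z_n(s_\tau)\le M\sqrt n$. There is an event $\mathcal E$, of conditional probability at least $c(M,\eta)>0$ given the past, such that on $\mathcal E\cap\mathcal G$,
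$$s_{\bar T}\le s_\tau+2(n/d)^2\log d.$$

*Proof.* Shift the clock so that $s_\tau=0$. Put $N^{(n)}=\int\phi_n'(\boldsymbol u)\cdot\Pi\,\mathrm d\boldsymbol B$, and write
$$\tilde N_s=\int_0^se^{-\gamma v}\mathrm dN^{(n)}=\tilde B(\langle\tilde N\rangle_s),$$
where $\tilde B$ is a Brownian motion independent of the past. Let $\mathcal E$ be the event that
$$\tilde B\le\sqrt n\ \text{ on }[0,3n/\eta],\qquad \tilde B\le-(M+2)\sqrt n\ \text{ on }[e^{-6}n,3n/\eta].$$
By scaling, its probability is a positive constant. Work on $\mathcal E\cap\mathcal G$, and suppose the process runs throughout $[0,\gamma^{-1}\log d]$.

*Drift.* By (6), $Y_t=o(d)$ in this interval, so all $|e_i|\le1$. Lemma C.1(1) gives
$$e_i\phi_n'(u_i)\ge|e_i|\big(\kappa\tanh(\kappa/2)-\ell\kappa^2\sqrt K/d\big).$$
Itô's formula therefore yields
$$\mathrm dZ_n\le\gamma\Big[\sum_{u_i\in I}\phi_n(u_i)-\bar n+\ell\sqrt K\Big]\mathrm ds+\mathrm dN^{(n)}.\tag{14}$$
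By Lemma C.1(3), the expression in square brackets is at most $Z_n-n_{\rm out}+\ell\sqrt K\le Z_n+\ell$. Hence
$$e^{-\gamma s}Z_n(s)\le(M+1)\sqrt n+\tilde N_s.\tag{15}$$

*Upper bound on the bracket.* Until $Z_n$ first reaches $n$, we have $\sum_i\phi_n(u_i)\le3n/\eta$. Consequently $K\le Cn$ and $\langle\tilde N\rangle\le3n/\eta$. By (15), $Z_n$ cannot reach $n$ during $[0,3/\gamma]$.

*Lower bound on the bracket.* Apply (14) at scale $n/2$, where the rate is $4\gamma$, and integrate over $[0,3/\gamma]$. Since $\phi_{n/2}\le3\phi_n$, the nonnegative sum $\sum_i\phi_{n/2}(u_i)$ starts below $(6+o(1))n/\eta$. By (G3), its martingale term is at most $\ell\sqrt n$. Thus
$$4\gamma\int_0^{3/\gamma}\sum_{u_i\in I}\phi_{n/2}(u_i)\,\mathrm ds\ge(12-6-o(1))\frac n\eta.$$
On $I$, we have $(\phi_n')^2\ge2\gamma(\phi_{n/2}-4e^{-\kappa})$. The projection $\Pi$ leaves coordinates with $e_i=0$ unchanged. By Lemma C.1(3),
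$$\|\Pi\phi_n'(\boldsymbol u)\|^2\ge2\gamma\Big[\sum_{u_i\in I}\phi_{n/2}(u_i)-\ell\sqrt n\Big].$$
It follows that $\langle\tilde N\rangle_{3/\gamma}\ge e^{-6}n$.

*Contradiction.* For $s\ge3/\gamma$, until $Z_n$ reaches $n$, inequality (15) now gives $Z_n(s)\le-e^{\gamma s}\sqrt n$. So $Z_n$ never reaches $n$, and at $s=\gamma^{-1}\log d$ it is at most $-d\sqrt n$. This contradicts $Z_n\ge-2n/\eta$. ∎

### B. Finding a Suitable Scale

Set $k_{\max}=d^{1/2-2\epsilon}$ if $\eta=1$, and $k_{\max}=d^{1-4\epsilon}$ if $\eta<1$. Call $k$ a *level* if $k=2^{-i}k_{\max}\ge d^\epsilon$ for an integer $i\ge0$. With $J=\lfloor\epsilon\log_2d\rfloor$, put
$$\mathcal N_k=\begin{cases}\{d^\epsilon\sqrt{kd}\},&\eta<1\text{ and }k>d^{1/3},\\ \{2^jk^2d^\epsilon:1\le j\le J\},&\text{otherwise.}\end{cases}$$
All these scales lie in $[k,d^{1-\epsilon}]$.

**Lemma E.2.** There is a constant $M$ such that the following holds w.h.p. For every level $k$ and every $t<\bar T$ with $Y_t\le k$, some $n\in\mathcal N_k$ satisfies $Z_n(s_t)\le M\sqrt n$.

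*Proof.* Work on $\mathcal G$ and the event of Lemma C.3. If $\eta<1$, we may also assume $s_{\bar T}\le\log\log d$, by (5). Use the notation of Lemma C.4. By (10), $a(\theta_0)\le o(d)$. Thus $\theta_0>\theta_*$, and $a$ decreases after $\theta_0$.

**Step 1: Comparison of forecasts.** For $v\le\sigma$ and $\theta\ge\theta_0$, we have $D(v,\theta)\le D(\sigma,\theta_0)$. Subtracting two instances of (3) gives
$$\begin{aligned}A(v,\theta)\le{}&\ell k+a(\theta)-a(\theta_0)+N(v,\theta)-N(\sigma,\theta_0)\\&+|R(v,\theta)|+|R(\sigma,\theta_0)|.\end{aligned}\tag{16}$$

**Step 2: Variance bounds.** Let $\Gamma\ge1$ be the smallest number such that $S(v,\theta)\le\Gamma d\sqrt{\theta-v}$ for all these $v$ and $\theta$. Lemma C.1(3) gives $K(v)\le C\Gamma d\sqrt{\theta_0-v}$. By (8), both remainders in (16) are at most $\ell\Gamma$.

Put $\boldsymbol G(v,\theta)=h'_{\theta-v}(\boldsymbol u(v))$. By (4),
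$$\|\boldsymbol G\|^2\le\frac{CS}{\theta-v},\qquad \|\partial_\theta\boldsymbol G\|^2\le\frac{CS}{(\theta-v)^3}.\tag{17}$$
Writing $r=\theta_0-v$ and $\rho=\theta-\theta_0$, integration in $\theta$ gives
$$\|\boldsymbol G(v,\theta)-\boldsymbol G(v,\theta_0)\|\le C\sqrt{\Gamma d}\,r^{-1/4}\min(1,\rho/r).$$
Hence $N(\cdot,\theta)-N(\cdot,\theta_0)$ has bracket at most $C\Gamma d\sqrt\rho$ up to time $\sigma$. The bracket of $N(\cdot,\theta_0)$ over $[v,\sigma]$ is at most $C\Gamma d\sqrt r$.

Put $x=d\sqrt{\theta-v}\ge k$. From (16) and (G3),
$$S(v,\theta)\le Cx+\ell k+\ell\sqrt{\Gamma x}+\ell\Gamma.$$
Dividing by $x$ gives $\Gamma\le\ell+\ell\sqrt{\Gamma/k}+\ell\Gamma/k$. Since $k\ge d^\epsilon$, we obtain $\Gamma\le\ell$, and then $S(v,\theta)\le Cx+\ell k$. Substituting this into (17) yields
$$\|\boldsymbol G(v,\theta)-\boldsymbol G(v,\theta_0)\|\le C\big(\sqrt d\,r^{-1/4}+\sqrt{\ell k}\,r^{-1/2}\big)\min(1,\rho/r).\tag{18}$$
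The leading term now carries no logarithmic factor.

**Step 3: Averaging the forecasts.** For $n\ge k$, the range $r\le r_0$ contributes at most $\gamma(r_0\ell k+\mu(r_0)W(\sigma))\le\ell k$ to the integral defining $Z_n(\sigma)$. On the remaining range, use (16) with $v=\sigma$:
$$Z_n(\sigma)\le\ell k+e^{-\gamma r_0}\Big[\int_0^\infty\gamma e^{-\gamma\rho}\big(a(\theta_0+\rho)-a(\theta_0)\big)\mathrm d\rho+X_n(\sigma)\Big],\tag{19}$$
where
$$X_n(s)=\int_0^\infty\gamma e^{-\gamma\rho}\big(N(s,\theta_0+\rho)-N(s,\theta_0)\big)\mathrm d\rho.$$
For each fixed $\theta_0$, this is a martingale. With $\rho_n=(n/d)^2$, (18) bounds the norm of its integrand by
$$C\big(\sqrt d\,r^{-1/4}+\sqrt{\ell k}\,r^{-1/2}\big)\min(1,\rho_n/r).\tag{20}$$

**Step 4: The case $\eta<1$ and $k>d^{1/3}$.** Here $n=d^\epsilon\sqrt{kd}$. Since $\theta_0\le\log\log d+1$, Lemma C.3 bounds the integral in (19) by $-n^2/(\ell d)=-kd^{2\epsilon}/\ell$. By (20) and (G3),
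$$|X_n(\sigma)|\le\ell\sqrt n\le\ell kd^{\epsilon/2}.$$
As $e^{-\gamma r_0}\ge e^{-1/2}$, we get $Z_n(\sigma)\le0$.

**Step 5: The remaining cases.** Consider $X=\sum_{n\in\mathcal N_k}X_n/\sqrt n$, and put $f(x)=\min(x^{1/4},x^{-3/4})$. By (20), the integrand of $X$ has norm at most
$$Cr^{-1/2}\Big[\sum_{n\in\mathcal N_k}f(r/\rho_n)+\ell d^{-\epsilon/2}\Big].$$
The $\rho_n$ form a geometric sequence, so $\sum_nf(r/\rho_n)\le C$. Therefore
$$\langle X\rangle_\sigma\le C\sum_{n\in\mathcal N_k}\int_0^\infty f(r/\rho_n)\frac{\mathrm dr}r+o(1)\le CJ.$$
By (G3), $X(\sigma)\le C\sqrt{J\log d}\le CJ$. Some $n\in\mathcal N_k$ therefore has $X_n(\sigma)\le C\sqrt n$. In (19), the integral is nonpositive and $\ell k\le\sqrt n$. Hence $Z_n(\sigma)\le M\sqrt n$. ∎

### C. Proof of Theorem VI.2

*Covering the nearly correct states.* Fix a level $k$, and let $n_k=\max\mathcal N_k$. Let $\tau_1<\bar T$ be the first step $t$ such that $Y_t\le k$ and $Z_n(s_t)\le M\sqrt n$ for some $n\in\mathcal N_k$. Open a clock window of length $2(n_k/d)^2\log d$ at that step. Define $\tau_{j+1}$ in the same way after the $j$th window, with $\tau_{j+1}=\infty$ if no such step exists. Lemma E.1 gives
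$$\mathbb P(\tau_{j+1}<\infty)\le(1-c)\,\mathbb P(\tau_j<\infty)+d^{-10}.$$
So w.h.p. every level has at most $\log^2d$ windows. By Lemma E.2, these windows contain every step $t<\bar T$ with $Y_t\le k$.

*Upper bounds.* We divide the steps before $\bar T$ into three classes.

1. **Steps with $k/2<Y_t\le k$ for some level $k$.** Applying (7) in each window bounds their number at level $k$ by $\ell\big(k+(n_k^2+d)/k\big)$. This is at most $\ell d^{3/2}$ if $\eta=1$, and at most $\ell d^{1+4\epsilon}$ if $\eta<1$. There are $O(\log d)$ levels.

2. **Steps with $Y_t$ at most the lowest level.** At that level $n_k\le4d^{4\epsilon}$. Since $K_t\ge1$, (G1) bounds the total number of steps in its windows by $\ell(n_k^2+d)\le\ell d$.

3. **Steps with $Y_t>k_{\max}$.** By (5) or Proposition D.1, $s_{\bar T}\le\ell$ w.h.p. Applying (7) to the whole run bounds their number by $\ell d+\ell d^2/k_{\max}$.

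In total, w.h.p.,
$$\bar T\le\ell d^{1+4\epsilon}\quad(\eta<1),\qquad \bar T\le\ell d^{3/2+2\epsilon}\quad(\eta=1).$$
Both bounds are below $d^3$, so $T=\bar T$. Since $\epsilon$ is arbitrary, the upper bounds follow.

*Lower bounds.* For $\eta=1$, use Proposition D.1. For $\eta<1$, apply (10) at $t=T$ with $k=\sqrt d$. It gives $a(s_T+1/d)\le\ell\sqrt d$, so $s_T\ge\theta_*/2$ by Lemma C.3. Every step has clock length at most $\ell/d$, and therefore $T\ge d/\ell$. ∎
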